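# How Strong Can a Partition Guide Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition-guided GAN steers each generator toward its own cell with a hinge penalty, the *guide*, computed from the logits of a space partitioner. For invertible partitioners, the gradient of the guide is known to stay away from zero outside the cell. We ask how small the ratio between the largest and smallest gradient can be made when the partitioner must reproduce a given clustering of $n$ points in $\mathbb R^d$.

For fixed $d\ge2$ and a fixed number of cells, we show that the worst-case ratio is $\Theta(n^{1/\lfloor d/2\rfloor})$. The lower bound holds for every continuously differentiable architecture. In odd dimensions a coupling layer attains it. To attain it in all dimensions, we construct a partitioner from one residual map and an implicit median layer. We also give datasets on which this partitioner has a bounded ratio, while every invertible feature map that separates the data has distortion polynomial in $n$.

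## 1. Introduction

A single continuous generator is poorly suited to data with several separated modes. Armandpour, Sadeghian, Li and Zhou [1] address this by clustering the data, extending the clusters to a partition of the space, and training one generator per cell. From the logits $f_1,\dots,f_k$ of the partitioner they form the guides

$$R_i(x)=\sum_c\big(f_c(x)-f_i(x)\big)_+ ,$$

and they add $\lambda R_i$ to the loss of generator $i$. They prove that if the logits are linear in a $C^1$ feature map $\phi:\mathbb R^d\to\mathbb R^d$ with a lower Lipschitz bound, then $\|\nabla R_i\|\ge b_0>0$ outside cell $i$ [1, Theorem 3].

The constant $b_0$ alone does not measure how useful a guide is, since rescaling the logits makes it as large as we like. What matters is its size relative to the Lipschitz constant of the guide. If the two are far apart, a weight $\lambda$ that moves the samples in one region produces very large gradients in another. This raises a question: *how well conditioned can the guides be, if the partitioner has to fit the clusters?*

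We determine the worst case up to a factor independent of $n$. Our contributions are:

- A lower bound of $n^{1/\lfloor d/2\rfloor}/144$ on the condition number, which does not assume invertibility.
- A partitioner that matches this bound in every dimension $d\ge2$, with no logarithmic loss and no dependence on the spacing of the points.
- A comparison with the invertible design of [1]. That design is worst-case optimal in odd dimensions, but it can need polynomial distortion on data that admit guides with bounded condition number.

## 2. Guide conditioning problem

Throughout, $d,k\ge2$ and $m=\lfloor d/2\rfloor$. The letter $C$ denotes constants that depend only on $d$. A *partitioner* is a $C^1$ map $f:\mathbb R^d\to\mathbb R^k$. Its cells and strict cells are

$$A_i=\{R_i=0\},\qquad A_i^+=\{f_i>f_c\text{ for all }c\ne i\}.$$

It *fits* a finite set $P$ with labels $y:P\to\{1,\dots,k\}$ if $p\in A^+_{y(p)}$ for all $p\in P$.

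The guide has kinks where logits tie, so we must say what a gradient bound means there. For $x\notin A_i^+$,

$$R_i(x)=\max_S R_{i,S}(x),\qquad R_{i,S}=\sum_{c\in S}(f_c-f_i),$$

where $S$ ranges over nonempty sets not containing $i$. Let $b(f)$ be the supremum of all $b>0$ with the following property: for every $i$ and every $x\notin A_i^+$, some unit vector $v$ satisfies $\langle\nabla R_{i,S}(x),v\rangle\le-b$ for all maximizing $S$. Away from ties, this says $\|\nabla R_i\|\ge b$. At ties, it asks for a common descent direction. The *condition number* is

$$\kappa(f)=\frac{\max_i \operatorname{Lip}(R_i)}{b(f)}\ \ge 1,$$

and $\kappa(f)=\infty$ if no such $b$ exists. For $k=2$ it equals $\sup\|\nabla g\|/\inf\|\nabla g\|$, where $g=f_1-f_2$.

A finite condition number implies the conclusions of [1, Theorem 3]: the guides have no local optima outside their cells, and the cells are connected (Appendix A.1). The following theorem shows what this costs.

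**Theorem 1.** *For every $n\ge2$ there is a set of at most $n$ points in $\mathbb R^d$, with labels in $\{1,2\}$, such that every partitioner that fits it, with any number of cells, satisfies*

$$\kappa(f)\ge n^{1/m}/144 .$$

The set has diameter at most $3$ and its two classes are at distance at least $1$, so it is easy for an unconstrained classifier.

The $C^1$ assumption, which is also made in [1], is essential. The distance to a closed set has a unit gradient almost everywhere outside the set. However, that gradient can jump along ridges, where following it would tear the connected image of a generator.

## 3. Related work

**Topological obstructions.** It is well known that homeomorphisms cannot make nested or linked classes linearly separable [6, 13]. Ren and Lim [14] prove the obstruction for linked manifolds and narrow networks with monotone activations. Yang, Zhou and Zhou [15] show that classes lying in disjoint embedded balls can be separated by a diffeomorphism. Kuehn, Kuntz and Wöhrer [11] study how a lack of critical points restricts narrow ResNets. Boumal, Criscitiello and Rebjock [3] derive global structure from a Polyak–Łojasiewicz gradient bound. A finite sample presents no topological obstruction, and we know of no earlier determination of its cost in conditioning.

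**Low-dimensional embeddings.** Matoušek [12] bounded the worst-case distortion of embedding $n$ points into $\mathbb R^s$. He obtained a lower bound with exponent $1/\lfloor(s+1)/2\rfloor$ by sampling a topological obstruction, and an upper bound with exponent $2/s$ by random projection. Theorems 1 and 3 follow this pattern with $s=d-1$, and they leave the same parity gap. Our main work is to close this gap for guides. We make no claim about the embedding problem.

**Patterns in Cantor sets.** Cantor sets with relative gaps of size $\theta$ contain homothetic copies of finite patterns with on the order of $\theta^{-1}/\log(1/\theta)$ points [4, 16]. Theorem 4 is a statement of this kind that allows a bi-Lipschitz deformation and has no logarithm. It borrows two ideas: moving a small set off a skeleton of a grid [8], and grouping scales by the halving of a local mass [10].

## 4. Method

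We first reduce the problem to the construction of one scalar function. We then give two constructions and compare them. Our main result is the following, and all remaining proofs are in the Appendix.

**Theorem 2.** *Every labelled set of $n$ points in $\mathbb R^d$ is fitted by a $C^\infty$ partitioner with*

$$\kappa(f)\le Ck^2n^{1/m}.$$

**From scores to partitioners.** Suppose that $g$ is smooth, $\sup\|\nabla g\|/\inf\|\nabla g\|\le\Lambda$, and $g(p)=\eta\,y(p)$ on $P$ for some $\eta>0$. Set

$$f_c=cg-\eta c^2/2,\qquad\text{so that}\qquad f_c-f_i=(c-i)\big(g-\eta(c+i)/2\big).\tag{1}$$

At a point with label $i$ the difference is $-\eta(c-i)^2/2$, so $f$ fits the data. At any $x$, all indices $c\ne i$ with $f_c\ge f_i$ lie on the same side of $i$. The gradients of the maximizing $R_{i,S}$ are therefore nonzero integer multiples of $\nabla g$ with a common sign. Hence $\kappa(f)\le k^2\Lambda$.

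### 4.1. Coupling partitioner

The *distortion* of a bi-Lipschitz map $\phi$ is $\operatorname{Lip}(\phi)\operatorname{Lip}(\phi^{-1})$. A rescaled additive coupling layer [5], applied in a random direction, gives a partitioner of the type considered in [1].

**Theorem 3.** *Every labelled set of $n$ points is fitted by logits that are affine in a smooth map $\phi:\mathbb R^d\to\mathbb R^d$ of distortion at most $8n^{2/(d-1)}$, with $\kappa(f)\le3k^2n^{2/(d-1)}$.*

For odd $d$ this matches Theorem 1. For even $d$ it does not. For example, it gives $n^2$ instead of $n$ in the plane, and $n^{2/3}$ instead of $n^{1/2}$ in $\mathbb R^4$.

### 4.2. Median partitioner

Our second construction has two parts: a fixed score that nearly vanishes on a large fractal set, and a residual map that moves the data into that set.

**Cantor set.** Let $N=25^d$ and $0<\theta\le1/(2N)$, and put

$$\rho=\frac{1-(N-1)\theta}{N}\in\Big[\frac1{2N},\frac1N\Big],\qquad q=\rho^{1/d}\le\frac1{25}.$$

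Start with $K_0=[0,1]$. To obtain $K_i$, cut each interval of $K_{i-1}$ into $N$ closed intervals of length $\rho^i$, separated by $N-1$ open *gaps of generation $i$* of length $\theta\rho^{i-1}$.

Let $t_i:\mathbb R\to[-1,1]$ be the continuous function that runs linearly from $-1$ to $1$ on the first interval of $K_i$, from $1$ to $-1$ on the second, and so on, and is locally constant off $K_i$. Since $N$ is odd, $t_{i+1}=t_i$ off $K_i$.

For $i\ge1$, let $\sigma_i$ be a symmetric tent of height $1$ on each gap of generation $i$, multiplied by the value of $t_i$ there, and zero elsewhere. Let $\sigma_0(s)=s-\min(1,\max(0,s))$.

**Median layer.** Fix a depth $I\ge1$ and put $J=Id$. Give generation $i\in\{1,\dots,I\}$ in coordinate $a\in\{1,\dots,d\}$ the *level* $\ell(i,a)=(i-1)d+a$. For $0\le j\le J$, let $i(a,j)$ be the number of levels of coordinate $a$ that are at most $j$, and set

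$$w_{a,j}=\sigma_0+\sum_{i=1}^{i(a,j)}q^{\ell(i,a)}\sigma_i+q^{j+1}t_{i(a,j)},\qquad \tau_j=10q^{j+1}.$$

Define $w_a(\cdot,\tau_j)=w_{a,j}$. Interpolate linearly in $\tau$, and keep $w_a$ constant in $\tau$ outside $[\tau_J,\tau_0]$. Let $F(x,\tau)$ be the mean of the $m$-th and $(m+1)$-th smallest of

$$w_1(x_1,\tau),\ \dots,\ w_d(x_d,\tau).$$

The score $G$ is defined by

$$G(x)=F\big(x,|G(x)|\big).\tag{2}$$

*Property 1.* Equation (2) has a unique solution, and $G$ is $4/\theta$-Lipschitz. Every point has a neighborhood on which $G$ increases at rate at least $\rho/(6\sqrt d)$ along a fixed unit vector.

*Property 2.* If at most $m-1$ coordinates of $x$ lie outside $K_I$, then $|G(x)|\le\rho^I$.

Informally, a median of zigzag functions can stall only when both middle entries are at turning points. Turning points in different coordinates have very different heights, so they cannot cancel. Feeding $|G|$ back into the layer erases the turning points that are low enough to cause a stall.

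**Aligning the data.** It remains to move $P$ into the set of Property 2. Each generation of gaps requires its own correction, and the total distortion must stay bounded however many generations there are.

**Theorem 4.** *There is $\varepsilon_0=\varepsilon_0(d)\in(0,1/(2N)]$ with the following property. If $P\subset[0,1]^d$ has $n$ points and $\theta n^{1/m}\le\varepsilon_0$, then for every $I$ there is a map $\Phi:\mathbb R^d\to\mathbb R^d$ such that $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz and every point of $\Phi(P)$ has at most $m-1$ coordinates outside $K_I$.*

Theorem 2 follows by smoothing $G\circ\Phi$, adjusting it slightly at the data points, and applying (1).

### 4.3. Connection to invertible networks

Suppose that logits affine in a $C^1$ map $\phi:\mathbb R^d\to\mathbb R^d$ of distortion $D$ fit the data of Theorem 1. The partitioner $(f_1,f_2)$ then has condition number at most $D$, so $D\ge n^{1/m}/144$. With Theorem 3, this shows that the worst-case distortion is $\Theta(n^{2/(d-1)})$ for odd $d$, with absolute constants.

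The authors of [1] propose looking for a more flexible partitioner whose guides still have no local optima. The median partitioner is more flexible in the following quantitative sense.

**Theorem 5.** *For every $d\ge2$ there are two-class sets of arbitrarily large size $n$ that are fitted by a smooth partitioner with $\kappa(f)\le C$, while every bi-Lipschitz map $\phi:\mathbb R^d\to\mathbb R^d$ that makes the classes linearly separable has distortion at least $n^{1/(2d^2)}/C$.*

## 5. Examples

**Toy datasets.** In the plane, the hard instance of Theorem 1 is a sampled circle in one cluster, with its center and one outside point in the other. It forces a condition number of order $n$, and no planar dataset with two clusters is worse by more than a constant factor. The first few rates are:

| Dimension $d$ | 2, 3 | 4, 5 | 6, 7 |
|---|---|---|---|
| Worst-case optimal $\kappa$ | $\Theta(n)$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/3})$ |

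**Image datasets.** When $d-1\ge2\log_2n$, Theorem 3 gives distortion at most $16$ for every clustering. For CIFAR-10, $n^{2/(d-1)}<1.01$. At this scale, therefore, the bi-Lipschitz requirement of [1, 2] is not in itself an obstacle to fitting the training clusters.

## 6. Conclusion

We showed that fitting $n$ points with reliable guides costs a condition number of order $n^{1/\lfloor d/2\rfloor}$ in the worst case. The upper bounds are existence results. They do not control margins, parameter counts or training, and the constant in Theorem 2 grows quickly with $d$. We leave open the best dependence on $k$, and whether an invertible feature map of distortion $O(n^{2/d})$ always suffices for even $d$.

## Appendix A. Proofs

### A.1. Theorem 1: the lower bound

**Lemma 1.** *Let $\kappa(f)<\infty$ and $b=b(f)$. For each $i$ there is a smooth flow $\Psi^i_t$ of speed at most $1$ such that $\Psi^i_t(x)\in A_i^+$ whenever $t>2R_i(x)/b$.*

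*Proof.* The function $\tilde R=\max_SR_{i,S}$ is negative exactly on $A_i^+$ and equals $R_i$ elsewhere. A set $S$ that maximizes sufficiently near $x$ also maximizes at $x$. So each $x\notin A_i^+$ has a neighborhood, and a unit vector, such that all maximizing $R_{i,S}$ have derivative below $-b/2$ along that vector throughout the neighborhood.

Glue these vectors by a smooth partition of unity, using the zero vector for the open set $A_i^+$. The resulting field has norm at most $1$. Along its flow, $\tilde R$ decreases at rate at least $b/2$ on an open set containing $\{\tilde R\ge0\}$. Thus $\tilde R$ becomes negative in the stated time and cannot return to zero. ∎

In particular, $A_i$ is connected. A segment joining two of its points eventually flows into $A_i^+$, and the endpoints stay in $A_i$ throughout.

*Proof of Theorem 1.* Put $\varepsilon=24n^{-1/m}$. Since $\kappa\ge1$, we may assume $\varepsilon\le1$. In $\mathbb R^m\times\mathbb R\times\mathbb R^{d-m-1}$, consider the spheres

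$$\Sigma_1=\{(x,s,0):\|x\|^2+s^2=1\},\qquad \Sigma_2=\{(0,s',z):(s'-1)^2+\|z\|^2=1\}.$$

The squared distance between two such points is $1+2s'(1-s)\ge1$. The sphere $\Sigma_2$ crosses the flat ball bounded by $\Sigma_1$ once, transversally. Hence their linking number is $\pm1$. This number is the degree of the map $(p,p')\mapsto(p-p')/\|p-p'\|$ on $\Sigma_1\times\Sigma_2$. For $d=2$, the two points of $\Sigma_2$ carry opposite orientations.

Both spheres have dimension at most $m$. Comparing volumes in a spherical shell shows that a maximal $\varepsilon$-separated subset of either has at most $2(m+1)(3/\varepsilon)^m$ points. Give such a subset of $\Sigma_i$ the label $i$. There are at most $(24/\varepsilon)^m=n$ points in total.

Suppose $f$ fits these points and $\kappa(f)<1/(6\varepsilon)=n^{1/m}/144$. Then $R_i\le\varepsilon\operatorname{Lip}(R_i)$ on $\Sigma_i$. By Lemma 1, $\Psi^i_t(\Sigma_i)\subset A_i^+$ for all $t\ge t_0:=3\kappa(f)\varepsilon$. Since $t_0<1/2$, the two moving spheres are disjoint up to time $t_0$. Afterwards they lie in disjoint strict cells.

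For large $t$, the flow $\Psi_t^1$ carries the whole flat ball bounded by $\Sigma_1$ into $A_1^+$. We can then contract the first sphere to a point without meeting the second. The resulting map factors through $\Sigma_2$, which has dimension less than $d-1$, so it has degree zero. This contradicts the homotopy invariance of degree. ∎

### A.2. Theorem 3: the coupling partitioner

*Proof.* The sine of the angle between a fixed vector and a uniformly random direction has density proportional to $t^{d-2}/\sqrt{1-t^2}$ on $[0,1]$. Substituting $t=st'$ shows that it is less than $s\le1$ with probability at most $s^{d-1}$.

Put $\Lambda=n^{2/(d-1)}$. By a union bound, some direction makes an angle of sine at least $1/\Lambda$ with all $\binom n2$ differences of data points. Take it as the last axis and write $x=(\bar x,x_d)$. Then $|p_d-p'_d|\le\Lambda\|\bar p-\bar p'\|$ on $P$.

For small $\eta>0$, there is therefore a smooth $2\Lambda$-Lipschitz function $\psi$ with $\psi(\bar p)=p_d-\eta y(p)$. To obtain it, take a Lipschitz extension, mollify, and correct the values with small bumps. Set

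$$g(x)=x_d-\psi(\bar x),\qquad \phi(x)=(4\Lambda\bar x,\ g(x)).$$

Then $1\le\|\nabla g\|\le3\Lambda$, so (1) gives the required logits. The map $\phi$ is $5\Lambda$-Lipschitz, and

$$\|x-x'\|\le(1+2\Lambda)\|\bar x-\bar x'\|+|g(x)-g(x')|\le\sqrt2\,\|\phi(x)-\phi(x')\|.$$

Its distortion is at most $5\sqrt2\Lambda\le8\Lambda$. ∎

### A.3. Properties 1 and 2: the median layer

*Proof of Property 1.* We have $|w_{a,j}-w_{a,j-1}|\le3q^j$ and $\tau_{j-1}-\tau_j\ge6q^j$. Order statistics are $1$-Lipschitz in the supremum norm, so $F$ is $\frac12$-Lipschitz in $\tau$. By the contraction principle, (2) has a unique solution.

The absolute slopes of $w_{a,j}$ are $1$ outside $[0,1]$, $2q^a/\theta$ on its tents, and $2q^{j+1}/\rho^{i(a,j)}$ on $K_{i(a,j)}$. Since $|j-d\,i(a,j)|<d$, they all lie in $[\rho,2/\theta]$. Thus $F$ is $2/\theta$-Lipschitz in $x$, and $G$ is $4/\theta$-Lipschitz.

Now fix $x$ and put $\tau=|G(x)|$. If $\tau\le\tau_0$, choose $j\ge1$ with $\max(\tau,\tau_J)\in[\tau_j,\tau_{j-1}]$, and write $j=\ell(i^*,a^*)$. Call a coordinate $a$ *stalled* in either of two cases:

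- $x_a$ is the midpoint of a gap of generation $i$, with level $\ell=\ell(i,a)<j$. Then $q^\ell\le|w_a(x_a,\tau)|\le q^\ell+q^j$.
- $a=a^*$ and $x_a\in K_{i^*-1}$. Assign it level $\ell=j$. Then $|w_a(x_a,\tau)|\le q^\ell+q^j$.

If $\tau>\tau_0$, no coordinate is called stalled.

For an unstalled coordinate, $w_a(\cdot,\tau)$ is strictly monotone near $x_a$, with absolute slopes at least $\rho$. For $\tau>\tau_0$ this holds because $w_{a,0}$ is increasing. Otherwise, $w_{a,j}$ and $w_{a,j-1}$ differ near $x_a$ only in the positive coefficient of the $t$ term. Each side of a tent continues the direction of the adjacent interval, so the only turning points are gap midpoints. Let $v_a=\pm1$ be the direction of increase, and let $v_a=0$ for stalled coordinates.

Two stalled coordinates $a,a'$ have different levels. If the smaller level is $\ell\le j-1$, then

$$\tfrac12\big|w_a(x_a,\tau)+w_{a'}(x_{a'},\tau)\big|\ge\tfrac12q^\ell(1-2q)\ge\tfrac{23}2q^j>\tau_{j-1}\ge|F(x,\tau)|.$$

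By continuity, for $(x',\tau')$ near $(x,\tau)$, the value $F(x',\tau')$ is never the mean of two stalled entries. In particular, $v\neq0$.

The map $\tau'\mapsto w_a(\cdot,\tau')$ is continuous in the Lipschitz seminorm. So, in a smaller neighborhood, every unstalled entry increases along $v$ at rate at least $\rho/2$, while stalled entries are constant along $v$. On a line in direction $v$, the function $F(\cdot,\tau')$ is piecewise the mean of two entries, at least one of them unstalled. It therefore increases at rate at least $\rho/4$.

For $x'$ near $x$ and small $s>0$, put $\Delta=G(x'+sv)-G(x')$. Equation (2) gives $\Delta\ge\rho s/4-|\Delta|/2$, and hence $\Delta\ge\rho s/6$. Finally, $\|v\|\le\sqrt d$. ∎

*Proof of Property 2.* If $x_a\in K_I$, then $\sigma_0,\dots,\sigma_I$ vanish at $x_a$, so $|w_a(x_a,\tau)|\le\max(\tau,\tau_J)/10$. At most $m-1$ entries violate this bound. Since $d\ge2m$, the $m$-th and $(m+1)$-th smallest entries both satisfy it. Thus $|G(x)|\le\max(|G(x)|,\tau_J)/10$, which gives $|G(x)|\le q^{J+1}\le\rho^I$. ∎

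### A.4. Theorem 4: aligning the data

*Proof.* Write $B(x,r)$ for the closed cube with center $x$ and radius (half-side) $r$, and $sQ$ for the concentric dilate of a cube $Q$. Put

$$r_i=\frac{\rho^{i+1}}{100d},\qquad\gamma=\frac1{4m}.$$

The constants $C$ do not depend on $\varepsilon_0$, which we take sufficiently small. We construct maps $\Phi_0=\mathrm{id}$ and $\Phi_{i+1}=\Phi_i+z_i$. The *slack* of $p\in P$ at time $i$ is

$$e_i(p)=m-\#\{a:\Phi_i(p)_a\notin K_i\},$$

and we will keep all slacks positive.

**Loads.** For $E\subset\mathbb R^d$, let the *load* $\mu_i(E)$ be $0$ if $E\cap P=\emptyset$. Otherwise, let it be the number $\mu\ge\theta$ that solves

$$\sum_{p\in E\cap P}(\theta/\mu)^{e_i(p)}=1.$$

Membership in $E$ always refers to the original positions of the points. For $\mu\ge\mu_i(E)$, the sum lies between $(\mu_i(E)/\mu)^m$ and $\mu_i(E)/\mu$. It follows that $\mu_i$ is monotone and subadditive, and that $\mu_i^m$ is superadditive on disjoint sets.

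Put $U_i(x)=\mu_i(B(x,10r_i))$. Initially $U_0\le\mu_0(P)=\theta n^{1/m}\le\varepsilon_0$. The *core* of $x$ at time $i$ is $B(x,U_i(x)r_i)$. Call $x$ *heavy* if $U_i(x)>0$ and its core has load at least $U_i(x)/8$. We maintain the invariant

$$e_i\ge1,\qquad U_i\le2\varepsilon_0,\qquad\operatorname{Lip}(\Phi_i-\mathrm{id})\le\tfrac12.\tag{3}$$

**Claim.** *If (3) holds at time $i$, there is a Lipschitz map $z_i$ such that $e_{i+1}\ge1$ and, for every $x$:*

*(a) The local Lipschitz constant of $z_i$ at $x$ is at most $C\sqrt{U_i(x)}$, and $\mu_{i+1}(E)\le\mu_i(E)+3^dU_i(x)^{1+\gamma}$ for all $E\subset B(x,r_i)$.*

*(b) If $x$ is heavy, then $z_i$ is constant on its core, and $\mu_{i+1}(E)=\mu_i(E)$ for every subset $E$ of the core.*

Steps 1 to 3 prove the claim, and Step 4 shows that (3) persists.

**Step 1: cutoff functions.** Write $r=r_i$. Tile $\mathbb R^d$ by grid cubes $Q=B(x_Q,r)$, and put $\mu_Q=\mu_i(3Q)\le2\varepsilon_0$.

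Suppose the core of a heavy point $x$ meets $2Q$. Then the core lies in $3Q$, and $3Q\subset B(x,10r)$. Hence $U_i(x)/8\le\mu_Q\le U_i(x)$. The core thus has load at least $\mu_Q/8$ and radius at most $8\mu_Qr$.

By superadditivity, at most $8^m$ such cores are pairwise disjoint. Enlarging a maximal disjoint family gives at most $8^m$ *covering cubes* of radius $24\mu_Qr$, such that every heavy core meeting $2Q$ lies in one of them.

On the covering cubes, the values of $\|x-x_Q\|_\infty$ fill intervals of total length at most $48\cdot8^m\mu_Qr\le r/2$. So there is a $2/r$-Lipschitz function $\chi_Q:\mathbb R^d\to[0,1]$, depending only on $\|x-x_Q\|_\infty$, that equals $1$ on $Q$, vanishes outside $2Q$, and is constant on each covering cube.

**Step 2: random shifts.** Call the gaps of generation $i+1$ *new*. They are at distance at least $\rho^{i+1}$ from one another and from the complement of $K_i$. Call $(Q,a)$ *active* if $\Phi_i(x_Q)_a$ is within $\rho^{i+1}/4$ of a new gap.

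For active pairs, draw $\xi_{Q,a}$ independently and uniformly from $[-r\sqrt{\mu_Q},r\sqrt{\mu_Q}]$. For the other pairs, put $\xi_{Q,a}=0$. Define

$$z_i=\sum_Q\chi_Q\,\xi_Q .$$

A point $x$ lies in at most $3^d$ cubes $2Q$, and each of these has $\mu_Q\le U_i(x)$. With Step 1, this proves the statements about $z_i$ in (a) and (b), for every outcome. It also shows that $\|z_i\|_\infty\le r$.

On $2Q$, each coordinate of $\Phi_i$ and of $\Phi_{i+1}$ is within $3\sqrt d\,r+r\le\rho^{i+1}/25$ of the corresponding coordinate of $\Phi_i(x_Q)$. This has two consequences:

- A coordinate that moves lies in $K_i$ both before and after the move. So a point loses exactly one unit of slack for each coordinate that ends up in a new gap.
- For a point of $Q$, only active coordinates can end up in a new gap, and each can reach only one such gap.

Call a data point *hit* if it loses slack.

**Step 3: choosing the shifts.** Fix a cube $Q$ that meets $P$, so that $\mu_Q\ge\theta$. Condition on the shifts of all other cubes. On $Q$, the map $\Phi_{i+1}$ is then a fixed $2$-Lipschitz map plus $\xi_Q$. The coordinates of a point of $Q$ land in new gaps independently, each with probability at most $\pi=C\theta/\sqrt{\mu_Q}$.

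Put $\beta=\theta/\mu_Q^{1+\gamma}$ and

$$X_Q=\sum_{p\in P\cap Q\text{ hit}}\beta^{\max(e_{i+1}(p),0)}.$$

A point loses at least $s$ units with probability at most $(d\pi)^s$. Moreover, $d\pi/\beta\le C\sqrt{\mu_Q}$, and the definition of $\mu_Q$ gives $\sum_{p\in P\cap Q}\beta^{e_i(p)}\le\mu_Q^{-\gamma m}$. Therefore

$$\mathbb E X_Q\le\sum_{p\in P\cap Q}\sum_{s=1}^{e_i(p)}(d\pi)^s\beta^{e_i(p)-s}\le\mu_Q^{-1/4}\sum_{s\ge1}\big(C\sqrt{\mu_Q}\big)^s\le C\mu_Q^{1/4}.$$

On the part of a covering cube inside $Q$, each coordinate of $\Phi_{i+1}-\xi_Q$ ranges over a fixed interval of length at most $C\mu_Qr$. So the probability that some point of $P\cap Q$ lying in a heavy core is hit is at most

$$C(\mu_Q+\theta)/\sqrt{\mu_Q}\le C\sqrt{\mu_Q}.$$

Call $Q$ *bad* if such a point is hit or if $X_Q\ge1$. By Markov's inequality, this has probability at most $C\varepsilon_0^{1/4}$. It depends only on the shifts of the $3^d$ cubes that touch $Q$.

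The Lovász local lemma [7] states that finitely many events of probability at most $1/(4\Delta)$, each mutually independent of all but at most $\Delta\ge1$ of the others, can be avoided simultaneously. Applying it with $\Delta=5^d$, we choose the shifts so that no cube is bad.

Since $X_Q<1$, all slacks remain positive, and the hit points of $Q$ have new load at most $\mu_Q^{1+\gamma}$. A set $E\subset B(x,r)$ meets at most $3^d$ cubes $Q$, each with $\mu_Q\le U_i(x)$. Subadditivity now gives (a). No point in a heavy core is hit, which gives (b). This proves the claim.

**Step 4: summing over generations.** Suppose that the moves $z_0,\dots,z_{i-1}$ have been chosen as in the claim. We verify (3) at time $i$.

Fix $x$, write $U_j=U_j(x)$, and divide the times $0,\dots,i$ into phases. A phase starts at a time $s$ with value $h=U_s$ and lasts as long as $U_j>h/2$. If $U_j$ reaches $0$, it stays there and later moves contribute nothing. The starting values at least halve from one phase to the next, so $h\le\varepsilon_0$.

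Consider one phase. Let $H$ be the least integer with $10\rho^H\le h/2$. Then $H\le C\log(1/h)$, and so

$$3^dH(2h)^{1+\gamma}\le h/4.\tag{4}$$

We prove by induction, for each time $j$ of the phase, that $U_j\le2h$ and that $x$ is heavy at all times in $[s,j-H]$.

Let $E=B(x,10r_j)$. It lies in $B(x,r_{j'})$ for every $j'<j$. By (a), (4) and the induction hypothesis, any $H$ earlier moves of the phase raise the load of $E$ by at most $h/4$ in total.

Suppose that $j-H\ge s$. By the choice of $H$, the set $E$ lies in the core of $x$ at every time in $[s,j-H]$. Also,

$$\mu_{j-H}(E)\ge U_j-h/4>h/4\ge U_{j-H}/8.$$

So $x$ is heavy at time $j-H$, and it is heavy at the earlier times of the phase by induction. By (b), the moves at these times leave the load of $E$ unchanged.

Whether or not $j-H\ge s$, at most $H$ moves between times $s$ and $j$ change the load of $E$. Hence $U_j\le\mu_s(E)+h/4\le2h$, which completes the induction. In particular, $U_i\le2\varepsilon_0$.

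By (a) and (b), at most $H$ moves of the phase contribute to the local Lipschitz constant of $\Phi_i-\mathrm{id}$ at $x$. Together they contribute at most $CH\sqrt h\le Ch^{1/4}$. The sum over all phases is at most $C\varepsilon_0^{1/4}\le\frac12$. As $x$ was arbitrary, (3) holds at time $i$. We take $\Phi=\Phi_I$. ∎

### A.5. Theorem 2: the upper bound

We use a standard smoothing argument (compare [9]).

**Lemma 2.** *Let $G$ be $L$-Lipschitz, and suppose that every point has a neighborhood on which $G$ increases at rate at least $b>0$ along a fixed unit vector. For every $\eta>0$ there is a smooth $\tilde G$ with $|\tilde G-G|\le\eta$ and $b/2\le\|\nabla\tilde G\|\le2L$.*

*Proof.* Take a locally finite smooth partition of unity $(\zeta_\nu)_{\nu\ge1}$ with compact supports. Let $G_\nu$ be a mollification of $G$ at radius $\delta_\nu$. Choose $\delta_\nu$ so small that every ball of this radius centered in $\operatorname{supp}\zeta_\nu$ lies in one of the given neighborhoods, and that

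$$|G_\nu-G|\,(1+\|\nabla\zeta_\nu\|)\le2^{-\nu}\min(\eta,b/2).$$

Put $\tilde G=\sum\zeta_\nu G_\nu$. Then $|\tilde G-G|\le\eta$ and

$$\nabla\tilde G=\sum\zeta_\nu\nabla G_\nu+\sum(G_\nu-G)\nabla\zeta_\nu.$$

At a given point, the largest of the relevant balls lies in one neighborhood. The first sum therefore has component at least $b$ along the corresponding unit vector, and its norm is at most $L$. The second sum has norm at most $b/2$. ∎

*Proof of Theorem 2.* Similarities preserve $\kappa$, so assume $P\subset[0,1]^d$. Take $\theta=\varepsilon_0n^{-1/m}$, a large depth $I$, and $\eta=\rho^I$. Let $\Phi$ be given by Theorem 4. By Property 2, $|G\circ\Phi|\le\eta$ on $P$.

Smooth $G$ using Property 1 and Lemma 2. Mollify $\Phi-\mathrm{id}$ to obtain a smooth map $\tilde\Phi$ that is uniformly close to $\Phi$. The singular values of its Jacobian lie in $[\frac12,\frac32]$. If the mollification is fine enough, then $g=\tilde G\circ\tilde\Phi$ satisfies

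$$1/C\le\|\nabla g\|\le C/\theta\quad\text{on }\mathbb R^d,\qquad|g|\le3\eta\quad\text{on }P,$$

with $C$ independent of $I$.

Fix smooth bumps with disjoint compact supports, one equal to $1$ at each point of $P$, chosen independently of $I$. By adding multiples of them of size at most $(k+3)\eta$, we can arrange that $g(p)=\eta y(p)$. For large $I$, this changes the gradient by less than half its lower bound. Formula (1) now gives a partitioner that fits the data, with $\kappa(f)\le Ck^2/\theta\le Ck^2n^{1/m}$. ∎

### A.6. Theorem 5: separation from invertible maps

*Proof.* Fix $\theta=1/(2N)$, so that $\theta\le\rho$, and let $i\ge1$. Let $P$ consist of the centers of the $n=N^{id}$ cubes of $K_i^d$, labelled as a checkerboard. Since $N$ is odd, $P\subset K_I^d$ for every $I$. The proof of Theorem 2, with this $\theta$ and with $\Phi=\mathrm{id}$, gives a partitioner with $\kappa(f)\le C$.

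Now let $\phi$ make the classes linearly separable, and normalize it so that

$$\|x-x'\|\le\|\phi(x)-\phi(x')\|\le D\|x-x'\|.$$

Each point of $P$ has a neighbor with the other label at distance $\rho^i+\theta\rho^{i-1}\le2\rho^i$. So $\phi(P)$ lies within $2D\rho^i$ of the separating hyperplane. It is also $\rho^i$-separated and has diameter at most $D\sqrt d$. Comparing volumes gives $n\rho^{id}\le CD^d\rho^i$. Since $\rho\ge1/(2N)$ and $N=25^d$,

$$CD^d\ge(N^d\rho^{d-1})^i\ge(N/2^{d-1})^i\ge N^{i/2}=n^{1/(2d)}.$$

Taking $d$-th roots completes the proof. ∎
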